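# Functional Linear Regression for Functional Response: Sparse Basis Selection and Estimation beyond the Root-n Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a functional response model whose coefficient function is spanned by finitely many unknown members of two given bases. The curves are fully observed, have finite second moments, and the noise is independent of the covariate. Existing basis selection methods estimate the coefficients at the rate $n^{-1/2}$. Using the part of the response outside the selected span to remove noise, we obtain an explicit rate that is never slower. It is $o(n^{-1/2})$ exactly when the active span meets the Cameron–Martin space of the noise only at zero. For Gaussian noise and every covariance operator, we prove a lower bound over the rotations of that operator which fix the active span. It matches the upper bound up to constants and an arbitrarily small proportional change of sample size. For polynomially decaying eigenvalues, we also find the minimax rate over all noise laws with these covariances. Corresponding bounds are given for selection from a fixed set of candidates.

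**Keywords:** Functional linear regression, basis selection, covariance adjustment, Cameron–Martin space, minimax rate

## 1. Introduction

Let a random curve $Y$ depend on a random curve $X$ according to

$$Y(t)=\mu_Y(t)+\int_0^1\alpha(s,t)(X(s)-\mu_X(s))\,ds+\epsilon(t),\qquad t\in[0,1],\tag{1.1}$$

where $\mu_X,\mu_Y$ are the means and the noise $\epsilon$ has an unknown covariance operator $C$. Given two systems $\{\phi_k\}$ and $\{\psi_m\}$ in $L^2[0,1]$, we take

$$\alpha(s,t)=\sum_{k\in K}\sum_{m\in M}a_k^m\phi_k(s)\psi_m(t).\tag{1.2}$$

The finite nonempty sets $K$ and $M$ are unknown, and $A=(a_k^m)$ has no zero row or column.

Han and Shin (n.d.) select rows and columns by group penalties and obtain the rate $n^{-1/2}$ for $A$. Their benchmark is least squares with $K$ and $M$ known. Lee and Park (2012) treat a scalar response. Fan and Reimherr (2017) prove $\sqrt n$-equivalence with the least squares oracle for a functional response and many scalar predictors, and Boschi et al. (2023) study selection among many functional predictors.

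In this paper, we show that this benchmark can be improved in order of magnitude, and we determine by how much. The component of $Y-\mu_Y$ orthogonal to $\{\psi_m:m\in M\}$ is pure noise, so it can be used to predict the noise in the active coordinates. The attainable rate depends on how well this prediction can be learned from $n$ curves. For example, take B-splines of degree $\ell$ whose active members leave a knot interval uncovered, and Matérn noise of Sobolev order $s>\ell+1/2$. Then the optimal rate over the rotation class of Section 3 is $n^{-(s-\ell)}$.

The adjustment itself is an old idea. It goes back to Rao (1967), and Su et al. (2016) and Khare and Su (2024) use inactive responses to reduce asymptotic variance in multivariate regression. Adjusting for principal components of control responses is the RUV-2 method of Gagnon-Bartsch and Speed (2012). Directions outside the Cameron–Martin space also underlie the near perfect classification of Delaigle and Hall (2012). Our splitting of a Gram matrix follows Bartlett et al. (2020), and squared tail eigenvalues appear in Hinrichs et al. (2021). For prediction risk, Kim et al. (2026) compare principal component regression with other spectral filters, and arXiv:2612.42617 studies the cost of unknown eigenvectors. Our contribution is the rate for $A$ under each covariance, the lower bound against all procedures, and the resulting selection threshold.

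Section 2 describes the estimator and Section 3 states the results. Section 4 evaluates them for Fourier and B-spline bases, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. Methodology

We observe independent copies $(Y_i,X_i)$, $1\le i\le n$, of $(Y,X)$. Throughout, $\mathbb E\|X\|^2<\infty$, and $\epsilon$ is independent of $X$ with mean zero and $\mathbb E\|\epsilon\|^2\le\sigma_0^2$. Basis functions have unit norm, and $\preceq$ is the order of symmetric matrices.

For a finite set $T$, put $\Psi_T\mathbf a=\sum_{m\in T}a_m\psi_m$. Let $V_T$ be the range of $\Psi_T$, and let $\Sigma_T=\Psi_T^*\Psi_T$, which we assume nonsingular. For a finite set $S$, let $Z_S$ be the $|S|\times n$ matrix with entries $\langle X_i-\bar X,\phi_k\rangle$.

### 2.1. Adjusted least squares method

Fix $\gamma\in(0,1)$ and an integer $q$. Write

$$Y_i-\bar Y=\Psi_T\mathbf u_i+Y_i^\perp,\qquad Y_i^\perp\perp V_T.$$

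Let $U_T$ have rows $\mathbf u_i^\top$, and regard the Gram matrix $H=(\langle Y_i^\perp,Y_j^\perp\rangle)$ as an operator on $\mathbf 1^\perp\subset\mathbb R^n$. Let $R_T$ be the projection onto those eigenspaces of $H$ in $\mathbf 1^\perp$ whose eigenvalues do not exceed its $(q+1)$th largest eigenvalue. Thus $R_T$ removes the mean and at most $q$ principal components.

As a safeguard, set $R=R_T$ if $Z_SR_TZ_S^\top\succeq(\gamma/2)Z_SZ_S^\top$, and $R=R_0=I-n^{-1}\mathbf 1\mathbf 1^\top$ otherwise. The adjusted estimator and its residual matrix are

$$\check B=(Z_SRZ_S^\top)^{-1}Z_SRU_T,\qquad \widehat\Phi=(U_T-Z_S^\top\check B)^\top R\,(U_T-Z_S^\top\check B).\tag{2.1}$$

They are defined arbitrarily when $Z_SZ_S^\top$ is singular. The choice $R=R_0$ gives ordinary least squares.

### 2.2. Two-step procedure

In the first step, apply (2.1) to the working model $S=\{1,\dots,J_K\}$, $T=\{1,\dots,J_M\}$. Call the estimator $\widetilde B$, write $Z=Z_S$, and let $B$ be $A$ padded with zeros. For a sequence $h_n\to\infty$, form

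$$\mathcal E=\left\{B':(B'-\widetilde B)^\top ZZ^\top(B'-\widetilde B)\preceq n^{-1}h_nJ_KJ_M\,\widehat\Phi\right\}.\tag{2.2}$$

Order matrices first by their number of nonzero columns and then by their number of nonzero rows. Let $(\widehat K,\widehat M)$ be the row and column sets of a smallest member of $\mathcal E$, with ties broken by a fixed rule.

In the second step, apply (2.1) with $(S,T)=(\widehat K,\widehat M)$ and call the result $\widehat A$.

## 3. Theory

We first define the matrices that govern the rates. For a finite set $T$, decompose

$$\epsilon=\Psi_T\boldsymbol\xi+W,\qquad W=\sum_j\theta_j^{1/2}g_jf_j\perp V_T,\qquad \boldsymbol\xi=\mathbf e+\sum_j\mathbf c_jg_j.\tag{3.1}$$

The middle formula is the Karhunen–Loève expansion, with $\theta_1\ge\theta_2\ge\cdots>0$, and $\mathbf c_j=\mathbb E(g_j\boldsymbol\xi)$. Hence $\Gamma_T=\operatorname{Cov}(\mathbf e)$ is the error covariance of the best linear prediction of $\boldsymbol\xi$ from $W$. For $p=1,2$ and $N>0$, put

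$$\kappa_p=\inf\Big\{\kappa>0:\sum_j\min\{1,(\theta_j/\kappa)^p\}\le N\Big\},$$

$$G_p(N)=\Gamma_T+\sum_j\min\{1,(\kappa_p/\theta_j)^p\}\,\mathbf c_j\mathbf c_j^\top,\qquad G_*(N)=\Gamma_T+\sum_j\min\{1,\kappa_2/\theta_j\}\,\mathbf c_j\mathbf c_j^\top.$$

Then $\Gamma_T\preceq G_2\preceq G_*\preceq G_1\preceq\operatorname{Cov}(\boldsymbol\xi)$. Since $\kappa_p\to0$, all three matrices decrease to $\Gamma_T$ as $N\to\infty$.

The *rotation class* of $C$ consists of the operators $OCO^*$, where $O$ is orthogonal and is the identity on $V_T$. The matrices above are constant on this class. Each result below holds in two cases.

| Case | Noise class $\mathcal P_T(C)$ | $\overline G_T$ | $\underline G_T$ |
|---|---|---|---|
| General | all mean zero laws with covariance in the rotation class | $G_1(q)$ | $G_*((1+\gamma)n)$ |
| Gaussian | the Gaussian laws among them | $G_2(q)$ | $G_2((1+\gamma)n)$ |

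For a matrix $D$, put $\|D\|_G^2=\operatorname{tr}(DG^+D^\top)$ if its rows lie in the range of $G$, and $\|D\|_G=\infty$ otherwise. A *rival* of $B$ is a matrix of the same size that has different index sets and is no larger in the order of Section 2.2. Set

$$\Delta(B;G)=\inf\{\|B'-B\|_G^2:B'\text{ is a rival of }B\}.$$

Let $b_{\min}$ be the smallest norm of a row or column of $A$. Every rival vanishes on a nonzero row or column of $B$, so its Hilbert–Schmidt distance from $B$ is at least $b_{\min}$.

Let $l_Z$ and $r$ be the smallest eigenvalues of $n^{-1}ZZ^\top$ and $\Sigma_{\{1,\dots,J_M\}}$. We assume that

**(C1)** the working model contains $K\times M$ for large $n$, and $h_nJ_KJ_M/(nl_Zr)\to0$ in probability;

**(C2)** $1\le q\le(1-\gamma)n$.

**Theorem 1.** *Assume (C1) and (C2).*

*(a) We have $\|\widetilde B-B\|_{HS}=O_p(n^{-1/2}J_K^{1/2}l_Z^{-1/2}r^{-1/2})$. For fixed $A$, $P(\widehat K=K,\widehat M=M)\to1$.*

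*(b) Let $J_K,J_M$ be fixed, $T=\{1,\dots,J_M\}$, and let $B$ depend on $n$. If $n\Delta(B;\overline G_T)/h_n\to\infty$, then $P(\widehat K=K,\widehat M=M)\to1$ uniformly over $\mathcal P_T(C)$.*

**Theorem 2.** *Assume (C1) and (C2), fix $A$, and let $\Lambda$ be the covariance matrix of $(\langle X,\phi_k\rangle)_{k\in K}$.*

*(a) We have*

$$\|\widehat A-A\|_{HS}=O_p\big(n^{-1/2}(\operatorname{tr}\overline G_M)^{1/2}\big).\tag{3.2}$$

*This holds uniformly over $\mathcal P_M(C)$ and over matrices with index sets $K,M$ and $b_{\min}$ bounded away from zero.*

*(b) If $q\to\infty$ and $q/n\to0$, then $\sqrt n(\widehat A-A)=D_n+o_p(1)$, where $\mathbb E\|D_n\|_{HS}^2\le\operatorname{tr}\Lambda^{-1}\operatorname{tr}\Gamma_M$. If also $\mathbb E(\mathbf e\mid W)=0$, as for Gaussian noise, then $\operatorname{vec}D_n\to N(0,\Gamma_M\otimes\Lambda^{-1})$ in distribution.*

The general first step bound of Han and Shin is $n^{-1/2}J_K^{1/2}J_M^{1/2}l_Z^{-1}r^{-1}$ for each row. Since $l_Z=O_p(1)$ and $r\le1$, Theorem 1(a) sharpens it, and does so for the whole matrix. Whenever their bound tends to zero, the rate requirement in (C1) holds for a slowly increasing $h_n$.

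Their oracle estimator has limiting covariance $\operatorname{Cov}(\boldsymbol\xi)\otimes\Lambda^{-1}$. Theorem 2(b) therefore improves on it unless every $\mathbf c_j$ is zero. The proof of Theorem 2 uses only the consistency of the first step, so their selector could also be used there.

The next result shows that the same matrices limit every procedure.

**Theorem 3.** *Let $C$ be any covariance operator, and let $T$ be finite with $\gamma n\ge2|T|+6$. Let $B,B'$ be finite coefficient matrices with columns indexed by $T$, and let $\mathbf d_k$ be the rows of $B'-B$. Every test of $B$ against $B'$ satisfies*

$$\sup_{\mathcal P_T(C)}P_B(\text{reject})+\sup_{\mathcal P_T(C)}P_{B'}(\text{accept})\ge1-c_\gamma\sum_k\Big(n\,\mathbb E\|X\|^2\,\|\mathbf d_k\|_{\underline G_T}^2\Big)^{1/8},$$

*where $c_\gamma$ depends only on $\gamma$.*

**Corollary 4.** *Assume (C1) and take $q=\lfloor(1-\gamma)n\rfloor$. In (a) and (b), fix $A$.*

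*(a) $\Gamma_M=0$ if and only if $V_M\cap\operatorname{Ran}C^{1/2}=\{0\}$. In this case $\|\widehat A-A\|_{HS}=o_p(n^{-1/2})$.*

*(b) There are $\delta>0$ and $A_n\to A$ such that, for large $n$, every estimator $\check A$, even one that knows $K$ and $M$, satisfies*

$$\max_{A'\in\{A,A_n\}}\ \sup_{\mathcal P_M(C)}P_{A'}\Big(\|\check A-A'\|_{HS}\ge\delta n^{-1/2}(\operatorname{tr}\underline G_M)^{1/2}\Big)\ge\tfrac13 .$$

*In particular, no estimator attains $o_p(n^{-1/2})$ uniformly over these laws when $\Gamma_M\ne0$.*

*(c) In the setting of Theorem 1(b), suppose that $n\Delta(B;\underline G_T)\to0$. Then there is a sequence of rivals such that no selector is consistent both at $B$ and at the rivals, uniformly over $\mathcal P_T(C)$.*

*(d) If $\theta_j\asymp j^{-\beta}$ with $\beta>1$, then $\overline G_T\asymp\underline G_T$ in the order $\preceq$, in both cases. Thus (3.2) is the minimax rate, and Theorem 1(b) is sharp up to the factor $h_n$.*

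In the Gaussian case, no decay condition is needed for a near match. For every $C$, the bound (3.2) obtained from $n$ curves cannot be improved in order by any estimator using $\lfloor q/(1+\gamma)\rfloor$ curves, and $\gamma$ is arbitrary.

The two cases can have different rates. Suppose that $\theta_j\asymp j^{-\beta}$, $\Gamma_M=0$, and the number of nonzero $\mathbf c_j$ is finite and positive. Then the general rate is $n^{-(1+\beta)/2}$ and the Gaussian rate is $n^{-1/2-\beta}$. The same estimator attains both.

## 4. Analytical study

We evaluate the results in two scenarios: (i) an orthogonal basis and (ii) a non-orthogonal basis. We assume (C1) and take $q=\lfloor(1-\gamma)n\rfloor$.

For (i), let the $\psi_m$ be Fourier functions. Let $\epsilon$ be stationary with a spectral density $\varphi$ such that $\int\exp(b|w|)\varphi(w)\,dw<\infty$ for some $b>0$. The squared exponential covariance is an example. Every element of $\operatorname{Ran}C^{1/2}$ is the restriction to $[0,1]$ of a function

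$$t\mapsto\int\exp(iwt)\,h(w)\,\varphi(w)^{1/2}\,dw,\qquad h\in L^2(\mathbb R).$$

This function is real analytic and vanishes at infinity, so it cannot agree on $[0,1]$ with a nonzero trigonometric polynomial. Hence $\|\widehat A-A\|_{HS}=o_p(n^{-1/2})$ for every finite $M$.

For (ii), let $\psi_1,\dots,\psi_{J_M}$ be B-splines of degree $\ell$ on fixed simple knots. Suppose that $\operatorname{Ran}C^{1/2}$ is the Sobolev space $H^s[0,1]$ with $s>1/2$, as for a Matérn covariance of smoothness $s-1/2$. Write $j_x(f)$ for the jump of $f^{(\ell)}$ at an interior knot $x$. Appendix A.6 shows that, for $G=\overline G_T$ or $\underline G_T$ in either case,

$$\|\mathbf a\|_G^2\asymp\|\mathbf a\|_2^2+\frac1{n\delta_n^2}\sum_xj_x(\Psi_T\mathbf a)^2,\qquad
\delta_n=\begin{cases}n^{-1/2},&s<\ell+1/2,\\(n\log n)^{-1/2},&s=\ell+1/2,\\n^{-(s-\ell)},&s>\ell+1/2.\end{cases}\tag{4.1}$$

If the active B-splines leave a knot interval uncovered, the jumps define a norm on $V_M$. The minimax rate is then $\delta_n$.

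**Table 1:** The rate $\delta_n$. Least squares with $K,M$ known has rate $n^{-1/2}$ throughout.

| Degree | $s=1$ | $s=2$ | $s=3$ | $s=5$ |
|---|---|---|---|---|
| $\ell=0$ | $n^{-1}$ | $n^{-2}$ | $n^{-3}$ | $n^{-5}$ |
| $\ell=1$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-2}$ | $n^{-4}$ |
| $\ell=3$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-2}$ |

The same order governs selection. Let $J_K$ be fixed, and suppose that any $2|M|$ of the B-splines leave a knot interval uncovered. A rival differs from $B$ in at most $2|M|$ columns, and deleting the weakest row or column gives a rival. Therefore $n\Delta(B;G)\asymp(b_{\min}/\delta_n)^2$. Selection succeeds when $b_{\min}/(h_n^{1/2}\delta_n)\to\infty$, and fails in the sense of Corollary 4(c) when $b_{\min}/\delta_n\to0$.

## 5. Discussion

We have shown that sparsity in the response basis can improve the order of both estimation and selection. When $\Gamma_M=0$ and $C$ is known, $\boldsymbol\xi$ is a known function of $W$, and the noise can be removed exactly. The rates above are thus the cost of not knowing the orientation of $C$. Further information, such as known smoothness of the noise paths, can permit smaller errors.

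Three limits should be noted. First, for general noise we have matched the bounds only when $G_1$ and $G_*$ are comparable, as under polynomial decay. Second, on a fixed grid with independent measurement errors, $\Gamma_M\ne0$ and the asymptotic gain is only in the constant. White noise gives no gain. Third, the search in (2.2) is combinatorial. For fixed $A$, it can be replaced by thresholding the rows and columns of $\widetilde B$ at $\{h_nJ_K/(nl_Zr)\}^{1/2}$. By Theorem 1(a), this gives a polynomial-time estimator that still satisfies Theorem 2.

## Appendix: Proofs

Constants $c$ and $c_\gamma$ may change between occurrences. When $M\subseteq T$, the matrix $R_T$ depends only on $W_1,\dots,W_n$ and is independent of the covariates. Let $\Xi$ and $\Xi_0$ have rows $\boldsymbol\xi_i^\top$ and $\mathbf e_i^\top$.

### A.1. Two lemmas

**Lemma 1.** *Let $M\subseteq T$, $\gamma n\ge4$, and assume (C2). Then*

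$$\mathbb E\,\Xi^\top R_T\Xi\preceq2nG_1(q),\qquad \mathbb E\,(\Xi-\Xi_0)^\top R_T(\Xi-\Xi_0)\preceq2n\{G_1(q)-\Gamma_T\}.$$

*For Gaussian noise, $\mathbb E\,\Xi^\top R_T\Xi\preceq c_\gamma nG_2(q)$.*

*Proof.* Take $p=1$ for the first two bounds and $p=2$ for the third. Put $\kappa=\kappa_p$ with $N=q$, and let $j_0$ be the number of $\theta_j>\kappa$. By the definition of $\kappa$, including the case $\kappa=0$,

$$j_0\le q,\qquad\sum_{j>j_0}\theta_j^p\le(q-j_0)\kappa^p.$$

Center all vectors and identify $\mathbf 1^\perp$ with $\mathbb R^{n-1}$. Let $F$ be the matrix of the first $j_0$ scores, and let $\Theta=\operatorname{diag}(\theta_j)_{j\le j_0}$. Then $H=H_0+H_1$, where $H_0=F\Theta F^\top$ and $H_1\succeq0$ comes from the remaining scores.

Fix $\mathbf b\in\mathbb R^T$, and put $\beta_j=\mathbf c_j^\top\mathbf b$ and $\boldsymbol\beta=(\beta_j)_{j\le j_0}$. We have $\Xi\mathbf b=F\boldsymbol\beta+\mathbf y$, where

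$$\mathbb E\|\mathbf y\|^2\le n\Big(\mathbf b^\top\Gamma_T\mathbf b+\sum_{j>j_0}\beta_j^2\Big).$$

As $\|R_T\Xi\mathbf b\|^2\le2\|R_TF\boldsymbol\beta\|^2+2\|\mathbf y\|^2$, it remains to bound $\|R_TF\boldsymbol\beta\|$.

Let $p=1$, and let $\mu$ be the $(q+1)$th eigenvalue of $H$. Weyl's inequality gives $\mu\le\operatorname{tr}H_1/(q+1-j_0)$, so $\mathbb E\mu\le n\kappa$. Since $R_TH_0R_T\preceq\mu I$,

$$\|R_TF\boldsymbol\beta\|^2\le\mu\sum_{j\le j_0}\beta_j^2/\theta_j.$$

This proves the first bound. Omitting $\mathbf e$ from $\mathbf y$ proves the second.

Now let $p=2$ with Gaussian noise. Put $t=\sum_{j>j_0}\theta_j$ and $H_2=H_1-tI$. For a unit vector $\mathbf x$, we have $\mathbf x^\top H_2\mathbf x=\sum_{j>j_0}\theta_j(\chi_j^2-1)$, with independent chi-square variables on one degree of freedom. Here $\theta_j\le\kappa$ and $\sum_{j>j_0}\theta_j^2\le n\kappa^2$. Lemma 1 of Laurent and Massart (2000) therefore gives

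$$P\big(|\mathbf x^\top H_2\mathbf x|>2\kappa\sqrt{nz}+2\kappa z\big)\le2\exp(-z),\qquad z>0.$$

A $1/4$-net of the sphere with at most $9^n$ points yields $\mathbb E\|H_2\|_{op}^2\le cn^2\kappa^2$.

Because $H_0\succeq0$ has rank at most $q$, the eigenvalues of $H$ on the range of $R_T$ lie within $\|H_2\|_{op}$ of $t$. Hence

$$\|R_TH_0\|_{op}=\|R_T(H-tI)-R_TH_2\|_{op}\le2\|H_2\|_{op}.$$

Finally, $F\boldsymbol\beta=H_0\mathbf v$ for $\mathbf v=F(F^\top F)^{-1}\Theta^{-1}\boldsymbol\beta$. This vector is independent of $H_2$, and the inverse Wishart mean gives $\mathbb E\|\mathbf v\|^2=\|\Theta^{-1}\boldsymbol\beta\|^2/(n-j_0-2)$. Since $n-j_0-2\ge\gamma n/2$,

$$\mathbb E\|R_TF\boldsymbol\beta\|^2\le c_\gamma n\kappa^2\sum_{j\le j_0}\beta_j^2/\theta_j^2.\qquad\square$$

**Lemma 2.** *Assume (C2). Let $S$ be fixed with nonsingular score covariance $\Lambda_S$, and let $M\subseteq T$. Then, uniformly over the noise law,*

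$$n^{-1}Z_SR_TZ_S^\top=n^{-1}(\operatorname{tr}R_T)\Lambda_S+o_p(1),$$

*and (2.1) uses $R=R_T$ with probability tending to one.*

*Proof.* Put $\mathbf x_i=(\langle X_i-\mu_X,\phi_k\rangle)_{k\in S}$ and condition on $R_T$. Since $R_T\mathbf 1=0$, we have $Z_SR_TZ_S^\top=\sum_{i,j}(R_T)_{ij}\mathbf x_i\mathbf x_j^\top$. The off-diagonal sum has second moment at most $2n(\operatorname{tr}\Lambda_S)^2$.

The centered diagonal sum has weights in $[0,1]$. Truncating $\mathbf x_i\mathbf x_i^\top$ at a fixed level and applying Chebyshev's inequality shows that it is $o_p(n)$, uniformly in the weights. The last claim follows from $\operatorname{tr}R_T\ge\gamma n-1$ and $n^{-1}Z_SZ_S^\top\to\Lambda_S$. $\square$

Condition (C1) implies that $\Lambda_S$ is nonsingular for every fixed $S$ eventually contained in the working model.

### A.2. Proof of Theorem 1

Let $\Pi$ project onto the row space of $Z$. The matrix $\mathbb E\Pi$ is invariant under permutations, annihilates $\mathbf 1$, and has trace at most $J_K$. Thus $\mathbb E\Pi\preceq J_K(n-1)^{-1}I$.

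For either candidate $R\in\{R_T,R_0\}$, put $\Phi=\Xi^\top R\Xi$ and $\Phi_Z=\Xi^\top R\Pi R\Xi$. Given the noise, the expectation of $\Phi_Z$ is at most $J_K(n-1)^{-1}\Phi$. Also, the range of $\Phi_Z$ lies in that of $\Phi$. Markov's inequality for $\operatorname{tr}\Phi_Z$ and $\operatorname{tr}(\Phi^+\Phi_Z)$ gives

$$\operatorname{tr}\Phi_Z=O_p(J_K/n)\operatorname{tr}\Phi,\qquad\Phi_Z\preceq O_p(J_KJ_M/n)\,\Phi.\tag{A.1}$$

These bounds hold for both candidates, hence for the one used. For that candidate, $\widetilde B-B=(ZRZ^\top)^{-1}ZR\Xi$ and $ZRZ^\top\succeq(\gamma/2)ZZ^\top$. Therefore

$$(\widetilde B-B)^\top ZZ^\top(\widetilde B-B)\preceq4\gamma^{-2}\Phi_Z,\qquad\Phi-2\gamma^{-1}\Phi_Z\preceq\widehat\Phi\preceq\Phi.\tag{A.2}$$

Since $r\|\boldsymbol\xi\|^2\le\|\epsilon\|^2$, we have $\operatorname{tr}\Phi=O_p(n/r)$. Taking traces in (A.2) proves the bound on $\widetilde B$.

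Condition (C1) implies $J_KJ_M/n\to0$, because $l_Z=O_p(1)$ and $r\le1$. By (A.1) and (A.2), with probability tending to one, $\widehat\Phi\succeq\Phi/2$ and $B\in\mathcal E$. On this event the selected matrix $B'$ either has the correct index sets or is a rival, and

$$(B'-B)^\top(B'-B)\preceq\frac{4h_nJ_KJ_M}{n^2l_Z}\,\Phi.\tag{A.3}$$

The right side has trace $o_p(1)$, which excludes every rival when $b_{\min}$ is bounded below. This proves (a), uniformly over noise laws with $\mathbb E\|\epsilon\|^2\le\sigma_0^2$.

In (b), Lemma 2 gives $R=R_T$ with probability tending to one, and $l_Z^{-1}=O_p(1)$. For this candidate, Lemma 1 shows that the range of $\Phi$ lies in that of $\overline G_T$ almost surely, and that $\operatorname{tr}(\overline G_T^+\Phi)=O_p(n)$. By (A.3), $\|B'-B\|_{\overline G_T}^2=O_p(h_n/n)$, which again excludes every rival. $\square$

### A.3. Proof of Theorem 2

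Let $\mathbf X$ have columns $\mathbf x_i$ as in Lemma 2, with $S=K$. With probability tending to one,

$$\widehat A-A=(Z_KR_MZ_K^\top)^{-1}\mathbf XR_M\Xi.$$

By Lemma 2, the inverse is $O_p(n^{-1})$. Independence gives

$$\mathbb E\|\mathbf XR_M\Xi\|_{HS}^2=\operatorname{tr}\Lambda\;\mathbb E\operatorname{tr}(\Xi^\top R_M\Xi),$$

so Lemma 1 proves (a). All these bounds have the stated uniformity.

In (b), $n^{-1}Z_KR_MZ_K^\top\to\Lambda$ in probability, and Lemma 1 gives $\mathbb E\|R_M(\Xi-\Xi_0)\|_{HS}^2=o(n)$. We may thus take $D_n=n^{-1/2}\Lambda^{-1}\mathbf XR_M\Xi_0$, which has the stated second moment bound.

If $\mathbb E(\mathbf e\mid W)=0$, put $v_i=\mathbb E(\|\mathbf e_i\|^2\mid W_i)$. For any $\lambda>0$,

$$\mathbb E\|(I-R_M)\Xi_0\|_{HS}^2=\mathbb E\sum_i(I-R_M)_{ii}v_i\le\lambda(q+1)+n\,\mathbb E\{v_1\mathbb 1(v_1>\lambda)\}.$$

The left side is therefore $o(n)$, and $D_n=n^{-1/2}\Lambda^{-1}\sum_i\mathbf x_i\mathbf e_i^\top+o_p(1)$. The central limit theorem completes the proof. $\square$

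### A.4. Proof of Theorem 3

We use three facts about Gaussian variables.

**(F1)** Let $f$ be a polynomial of degree at most two in a standard normal vector, with standard deviation $\varsigma>0$. The total variation distance between the laws of $f$ and $f+\omega$ is at most $c(|\omega|/\varsigma)^{1/2}$, with $c$ absolute (Kosov, 2018, Corollary 5.2 of the arXiv version).

**(F2)** Let $F_0$ have $n-1$ independent $N(0,D_0)$ rows, where $D_0\preceq I$ and $\operatorname{tr}D_0\ge N'$ for an integer $N'>n$. Then

$$\mathbb E\operatorname{tr}(F_0F_0^\top)^{-1}\le(n-1)/(N'-n).$$

Indeed, the expectation is convex and decreasing in the eigenvalues of $D_0$. Their vector dominates a convex combination of zero–one vectors with $N'$ ones. At each such vector, the inverse Wishart mean gives equality.

**(F3)** If $Q=b_0+\sum_jb_j\chi_j^2$ with independent $\chi_j^2$, all $b_j\ge0$ and $\mathbb EQ>0$, then $P(Q\le t\,\mathbb EQ)\le2\sqrt t$. To see this, scale to $\mathbb EQ=1$. Then $\mathbb E\exp(-zQ)\le(1+2z)^{-1/2}$, and Markov's inequality with $z=1/(2t)$ gives the claim.

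Steps 1–4 treat the Gaussian case. Put $d=|T|$, $N=(1+\gamma)n$, $\kappa=\kappa_2$ and $G=G_2(N)$.

*Step 1: reduction to one shifted curve.* We construct a prior on the noise law, independent of $B$ and $B'$, and bound the total variation distance between the two mixtures. By the triangle inequality, we may suppose that only row $k$ differs. Call the difference $\mathbf a$, and assume $0<\|\mathbf a\|_G<\infty$.

Condition on the covariates, subtract the mean under $B$, and put $\mathbf x=(\langle X_i-\mu_X,\phi_k\rangle)_{i\le n}$. An orthogonal transformation of the $n$ curves preserves the noise law and moves the whole shift $\|\mathbf x\|\Psi_T\mathbf a$ to the first curve. It suffices to bound the conditional distance by $c_\gamma(\|\mathbf x\|\|\mathbf a\|_G)^{1/4}$. Jensen's inequality and $\mathbb E\|\mathbf x\|^2\le n\mathbb E\|X\|^2$ then give the theorem.

If $\kappa=0$, then $G=\Gamma_T$. Use the point prior at $C$. The shift can be absorbed into $\mathbf e_1$, which is independent of $W_1$, at a cost of at most $\min(1,\|\mathbf x\|\|\mathbf a\|_G)$. So assume $\kappa>0$. The numbers $\tau_j=\min(1,\theta_j^2/\kappa^2)$ then sum to $N$.

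*Step 2: the prior.* For a finite $J$, define

$$L=(\mathbf c_1,\dots,\mathbf c_J,\Gamma_T^{1/2}),\qquad\Theta=\operatorname{diag}(\theta_1,\dots,\theta_J,0_d),$$

$$D=\operatorname{diag}(\tau_1,\dots,\tau_J,0_d),\qquad\Omega=\operatorname{diag}\big((\min\{1,\kappa/\theta_j\})_{j\le J},1_d\big).$$

Then $\Theta\Omega=\kappa D^{1/2}$. As $J$ grows, $L\Omega^2L^\top$ increases to $G$. Choose $J$ so that $\operatorname{tr}D\ge N-1$ and $L\Omega^2L^\top\succeq G/2$. We can write

$$\|\mathbf x\|\mathbf a=tL\Omega\mathbf v_0,\qquad\|\mathbf v_0\|=1,\qquad\mathbf v_0\perp\ker L\Omega,\qquad t\le\sqrt2\,\|\mathbf x\|\|\mathbf a\|_G.$$

Only $0<t\le1$ needs consideration.

The prior applies a Haar rotation on the span of $f_1,\dots,f_J$ and the identity on its complement. Reveal all scores with $j>J$. The rest of the $i$th noise curve is generated by a standard normal $\mathbf z_i\in\mathbb R^{J+d}$, whose last $d$ coordinates generate $\mathbf e_i$. Put $\mathbf z=\mathbf z_1$, and let $F$ have rows $\mathbf z_2^\top,\dots,\mathbf z_n^\top$.

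The law of a Haar rotation of a list of vectors depends only on their Gram matrix. Hence the data can be generated, by a randomization that does not depend on $t$, from the revealed scores, $F$, and

$$\mathcal T_t=\big(L\mathbf z+tL\Omega\mathbf v_0,\ F\Theta\mathbf z,\ \mathbf z^\top\Theta\mathbf z\big).$$

It remains to compare $\mathcal T_t$ with $\mathcal T_0$ given $F$.

*Step 3: hiding the shift from the linear statistics.* Let $P_0$ project onto $\{\mathbf v:L\Omega\mathbf v=0,\ \mathbf v^\top D\mathbf v_0=0\}$, a subspace of codimension at most $d+1$. Put

$$F_0=FD^{1/2}P_0,\qquad\mathbf y=FD^{1/2}\mathbf v_0.$$

These are independent because $P_0D\mathbf v_0=0$. The coordinates of $\mathbf y$ are independent and centered, with variance at most one.

Apply (F2) with $D_0=P_0DP_0$ and $N'=\lfloor N\rfloor-d-2$. Since $N'-n\ge\gamma n/2$, we get $\mathbb E\operatorname{tr}(F_0F_0^\top)^{-1}\le2/\gamma$. Define

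$$\mathbf v=\mathbf v_0-F_0^\top(F_0F_0^\top)^{-1}\mathbf y,\qquad\mathbf u=t\Omega\mathbf v.$$

The correction to $\mathbf v_0$ lies in the range of $P_0$, and $FD^{1/2}\mathbf v=0$. Consequently,

$$L\mathbf u=tL\Omega\mathbf v_0,\quad F\Theta\mathbf u=0,\quad\|\mathbf u\|\le t\|\mathbf v\|,\quad\|\Theta\mathbf u\|\le t\kappa\|\mathbf v\|,\quad\mathbb E\|\mathbf v\|^2\le3/\gamma.\tag{A.4}$$

*Step 4: the quadratic statistic.* Given $F$, the laws of $\mathbf z+\mathbf u$ and $\mathbf z$ are within $\|\mathbf u\|$ in total variation. Expressing $\mathcal T_t$ as a function of $\mathbf z+\mathbf u$ shows that its law is within $\|\mathbf u\|$ of the law of

$$\big(L\mathbf z,\ F\Theta\mathbf z,\ \mathbf z^\top\Theta\mathbf z+\omega\big),\qquad\omega=\mathbf u^\top\Theta\mathbf u-2\mathbf u^\top\Theta\mathbf z.$$

By (A.4), $\mathbb E|\omega|\le c_\gamma\kappa t$.

Let $P$ project onto the common kernel of $L$, $F\Theta$ and $\mathbf u^\top\Theta$, which has codimension at most $n+d$. Condition further on $(I-P)\mathbf z$. This fixes the first two components and $\omega$. The conditional variance of $\mathbf z^\top\Theta\mathbf z$ is

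$$\varsigma^2=2\|P\Theta P\|_{HS}^2+4\|P\Theta(I-P)\mathbf z\|^2.$$

Since $\Theta^2\succeq\kappa^2D$,

$$\mathbb E(\varsigma^2\mid F)\ge2\operatorname{tr}(P\Theta^2)\ge2\kappa^2(N-1-n-d)\ge\kappa^2.$$

By (F3), $\varsigma\ge\sqrt t\,\kappa$ except with probability $2\sqrt t$. Applying (F1) and averaging, the total distance is at most

$$\mathbb E\|\mathbf u\|+2\sqrt t+c\left(\frac{\mathbb E|\omega|}{\sqrt t\,\kappa}\right)^{1/2}\le c_\gamma t^{1/4}.$$

*Step 5: general noise.* In a Gaussian version of (3.1), multiply each $g_j$ by $\min(1,\kappa/\theta_j)^{1/2}$. The resulting covariance $C'$ satisfies $C'\preceq C$. Its eigenvalues in (3.1) are $\min(\theta_j,\kappa)$, so it has the same $\kappa_2$, and its matrix $G_2(N)$ equals $G_*(N)$ for $C$.

Take independent $\epsilon'\sim N(0,C')$, $\epsilon''\sim N(0,C-C')$ and a Bernoulli variable $\iota$ with mean $\pi$. The noise $O(\epsilon'+\pi^{-1/2}\iota\epsilon'')$ belongs to $\mathcal P_T(C)$. Its sample law is within $n\pi$ in total variation of that of $O\epsilon'$. Apply the Gaussian case to $C'$ and let $\pi\to0$. $\square$

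### A.5. Proof of Corollary 4

For (a), define

$$\mathcal L(\mathbf w,(w_j))=\Psi_M\Big(\Gamma_M^{1/2}\mathbf w+\sum_jw_j\mathbf c_j\Big)+\sum_j\theta_j^{1/2}w_jf_j,\qquad(w_j)\in\ell^2.$$

By (3.1), $C=\mathcal L\mathcal L^*$, so polar decomposition gives $\operatorname{Ran}C^{1/2}=\operatorname{Ran}\mathcal L$. A value of $\mathcal L$ lies in $V_M$ exactly when every $w_j$ is zero. Thus $V_M\cap\operatorname{Ran}C^{1/2}=\Psi_M\operatorname{Ran}\Gamma_M^{1/2}$. Now use (3.2) and $\overline G_M\to\Gamma_M$.

For (b), let $\mathbf b$ be a leading unit eigenvector of $\underline G_M$, with eigenvalue $\lambda\ge\operatorname{tr}\underline G_M/|M|$. Obtain $A_n$ by adding $\delta'(\lambda/n)^{1/2}\mathbf b$ to one row of $A$. We may assume $\lambda>0$. For a small fixed $\delta'$, Theorem 3 makes the two testing errors sum to at least $2/3$. Apply this to the test that chooses the matrix nearer to $\check A$.

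For (c), choose rivals with $n\|B'-B\|_{\underline G_T}^2\to0$. A selector consistent at both would contradict Theorem 3.

For (d), $\sum_j\min\{1,(\theta_j/\kappa)^p\}\asymp\kappa^{-1/\beta}$ for $p=1,2$. All thresholds involved are therefore of order $n^{-\beta}$, and the weights in $\overline G_T$ and $\underline G_T$ are uniformly comparable. $\square$

### A.6. Proof of (4.1)

The norms $\|C^{-1/2}\cdot\|$ and $\|\cdot\|_{H^s}$ are equivalent by the closed graph theorem. The singular values of the embedding $H^s[0,1]\subset L^2[0,1]$ have order $j^{-s}$ (Triebel, 1978). Interlacing gives $\theta_j\asymp j^{-2s}$, so all thresholds have order $n^{-2s}$.

For $0<\kappa\le1$, put

$$\mathcal I(\kappa)=\int_1^\infty\frac{w^{-2\ell-2}}{w^{-2s}+\kappa}\,dw.$$

Splitting at $w=\kappa^{-1/(2s)}$ gives $\mathcal I(\kappa)\asymp1/(n\delta_n^2)$ when $\kappa\asymp n^{-2s}$. We claim that, for splines $f$,

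$$\langle f,(C+\kappa)^{-1}f\rangle\asymp\|f\|^2+\mathcal I(\kappa)\sum_xj_x(f)^2.\tag{A.5}$$

The left side is comparable to $\inf_h\{\|h\|_{H^s}^2+\kappa^{-1}\|f-h\|^2\}$. For a function $f^\circ$ on $\mathbb R$, the corresponding infimum is a constant multiple of

$$\int\frac{|\widehat{f^\circ}(w)|^2}{(1+w^2)^{-s}+\kappa}\,dw.$$

For an upper bound, form $f^\circ$ by continuing the end polynomials of $f$ and cutting off smoothly outside $[0,1]$. For a lower bound, take $f^\circ=\chi f$, where $\chi$ is smooth, supported in $(0,1)$, and equal to one near the interior knots.

In both cases, the $(\ell+1)$th derivative of $f^\circ$ consists of point masses $j_x(f)$ and a smooth compactly supported function that is linear in $f$. On every interval of a sufficiently large fixed length, the mean square of $\sum_xj_x(f)\exp(-iwx)$ is comparable to $\sum_xj_x(f)^2$. The integral is therefore comparable to $\mathcal I(\kappa)\sum_xj_x(f)^2$, up to an additive $O(\|f\|^2)$. The left side of (A.5) is also at least $\|f\|^2/(\|C\|_{op}+1)$, which absorbs this term and proves the claim.

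Next, minimizing $\langle h,(C+\kappa)h\rangle$ subject to $\Psi_T^*h=\mathbf b$ gives

$$\{\Psi_T^*(C+\kappa)^{-1}\Psi_T\}^{-1}=\Gamma_T+\sum_j\frac{\kappa}{\theta_j+\kappa}\mathbf c_j\mathbf c_j^\top+\kappa\Sigma_T^{-1}.$$

The last term is negligible by (A.5), since $\kappa\mathcal I(\kappa)\to0$. This proves (4.1) for $G_1$ and $G_*$.

For $G_2$, write $G_p[\kappa]$ for the matrix formed with threshold $\kappa$. For $\lambda\ge1$ and $x\ge0$, we have $\min(1,x)\le\lambda\min(1,x^2)+\lambda^{-1}\min(1,\lambda x)$. Hence

$$G_1[\kappa]\preceq\lambda G_2[\kappa]+\lambda^{-1}G_1[\lambda\kappa].$$

By (A.5), $G_1[\lambda\kappa]\preceq c\lambda^\nu G_1[\kappa]$ for small $\kappa$, where $\nu=\max\{0,1-(2\ell+1)/(2s)\}<1$ and $c$ does not depend on $\lambda$. A large fixed $\lambda$ gives $G_2[\kappa]\asymp G_1[\kappa]$. $\square$

## Selected references

BARTLETT, P. L., LONG, P. M., LUGOSI, G. and TSIGLER, A. (2020). Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences*, **117** 30063–30070.

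BOSCHI, T., TESTA, L., CHIAROMONTE, F. and REIMHERR, M. (2023). FAStEN: An efficient adaptive method for feature selection and estimation in high-dimensional functional regressions. arXiv:2303.14801.

DELAIGLE, A. and HALL, P. (2012). Achieving near perfect classification for functional data. *Journal of the Royal Statistical Society: Series B*, **74** 267–286.

FAN, Z. and REIMHERR, M. (2017). High-dimensional adaptive function-on-scalar regression. *Econometrics and Statistics*, **1** 167–183.

GAGNON-BARTSCH, J. A. and SPEED, T. P. (2012). Using control genes to correct for unwanted variation in microarray data. *Biostatistics*, **13** 539–552.

HAN, K. and SHIN, H. (n.d.). Functional linear regression for functional response via sparse basis selection. Manuscript.

*High-dimensional prediction with covariate measurement error: Minimax rates and spectral instance optimality.* arXiv:2612.42617.

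HINRICHS, A., KRIEG, D., NOVAK, E., PROCHNO, J. and ULLRICH, M. (2021). Random sections of ellipsoids and the power of random information. *Transactions of the American Mathematical Society*, **374** 8691–8713.

KHARE, K. and SU, Z. (2024). Response variable selection in multivariate linear regression. *Statistica Sinica*, **34** 1325–1345.

KIM, J., FU, H., BARTLETT, P., LEE, J. D. and WU, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

KOSOV, E. D. (2018). Fractional smoothness of images of logarithmically concave measures under polynomials. *Journal of Mathematical Analysis and Applications*, **462** 390–406. arXiv:1605.00162.

LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, **28** 1302–1338.

LEE, E. R. and PARK, B. U. (2012). Sparse estimation in functional linear regression. *Journal of Multivariate Analysis*, **105** 1–17.

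RAO, C. R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. *Proceedings of the Fifth Berkeley Symposium*, **1** 355–372.

SU, Z., ZHU, G., CHEN, X. and YANG, Y. (2016). Sparse envelope model: Efficient estimation and response variable selection in multivariate linear regression. *Biometrika*, **103** 579–593.

TRIEBEL, H. (1978). Interpolation theory, function spaces, differential operators. *North-Holland*.
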